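# The readout gain of universal state-affine reservoir computers under the spectral norm condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-affine systems whose state matrices have spectral norm smaller than one are known to approximate, with linear readouts, all fading memory filters with uniformly bounded inputs. Bounds are obtained for the gain that this requires, that is, for the Euclidean norm of the readout times the largest Euclidean norm of a state. The dimension, the degree, and the coefficients of the reservoir may be chosen freely for each target. First, when the target is a minimal stable state-affine system, the least gain at accuracy $\delta$ is bounded below by a positive power of $1/\delta$ exactly when the Euclidean contraction rate of the target, optimized over changes of basis, exceeds one. For targets with $n$ neurons that contract in some norm at a rate $\rho\in(n^{-1/2},1)$, the worst exponent is exactly $\log(\sqrt n\rho)/\log(1/\rho)$. Second, the least gain needed to recognize a regular language with error $1/3$ on sliding windows of length at most $T$ is either at most polynomial, or $\exp(T^{1/2+o(1)})$, or exponential in $T$. The syntactic monoid decides which. If the Euclidean norm on the states is replaced by the $\ell^1$ norm, a gain equal to the supremum of the absolute value of the target always suffices.

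## 1 Introduction

A ***non-homogeneous state-affine system (SAS)*** with $N$ neurons is a reservoir computer that processes inputs $z_t\in I:=[-1,1]$ according to

$$\mathbf x_t=p(z_t)\mathbf x_{t-1}+q(z_t),\qquad y_t=\mathbf W^\top\mathbf x_t, \tag{1.1}$$

where $p$ and $q$ are polynomials with matrix and vector coefficients, and $\mathbf W\in\mathbb R^N$. Grigoryeva and Ortega [GO18] proved that, for each $\epsilon\in(0,1)$, the family $\mathcal S_\epsilon$ defined by

$$M_p:=\max_{z\in I}\|p(z)\|_2<1-\epsilon,\qquad M_q:=\max_{z\in I}\|q(z)\|<1-\epsilon$$

is ***universal***. It uniformly approximates every filter with the fading memory property of [BC85], for deterministic and for almost surely uniformly bounded inputs. Later work treats $L^p$ criteria [GoO20], random projections [CGGOT22], and risk bounds [GGO20].

The spectral norm condition is there to make the reservoir stable, and it keeps the states bounded. It leaves the readout unconstrained. The size of the readout determines how a perturbation of the state affects the output, and it enters the risk bounds just mentioned. We ask how far the universality theorem can be improved so as to control it. The scale-invariant quantity is the ***gain***

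$$G:=\|\mathbf W\|\,\sup_{\mathbf z}\|\mathbf x_0(\mathbf z)\|. \tag{1.2}$$

For fixed $\epsilon$ the gain is large for an obvious reason: the reservoir may forget faster than the target. We therefore assume only $M_p<1$, and we let the reservoir be of any size and tailored to the target. We show that a severe obstruction remains, and that it is due to the Euclidean norm.

The closest earlier results are of three kinds. In matrix analysis, a family of $n\times n$ matrices that contracts at rate $\rho$ in some norm has spectral norms at most $\sqrt n\rho$ in a suitable basis, and the factor $\sqrt n$ cannot be improved [AS98, BNT05]. This concerns changes of basis and leaves open what approximation by larger systems can achieve. In realization theory, stable and contractive SAS have recently been related to forgetting properties of their functionals [PORD26, DOPR26]. The contractive realizations of [DOPR26] are allowed to live on general Banach spaces. Finally, the condition $\|p(z)\|_2\le1$ is imposed in current linear recurrent networks. It is known to allow group word problems in one layer and all regular languages in several layers, while the obvious one-layer simulation of an automaton may violate it [GSZ+25, SCZ+25]. We are not aware of earlier lower bounds on (1.2) that hold for all approximating reservoirs with $M_p<1$.

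The results are arranged as follows.

- Section 2 contains the definitions and two preliminary lemmas.
- Section 3 treats deterministic inputs. Subsection 3.1 shows that additional neurons cannot compensate for a Euclidean contraction rate above one in a minimal stable target, and determines the worst-case exponent. Subsection 3.2 classifies all regular languages by the gain that they require. Subsection 3.3 shows that the obstruction disappears in the $\ell^1$ norm.
- Section 4 shows that the worst-case bound already holds in mean for one independent and identically distributed input. There is, for instance, a two-neuron bilinear target with output standard deviation about $7$ for which a mean absolute error of $0.05$ requires a gain above $10^{32}$.

All proofs are in the appendices.

## 2 Notation, definitions, and preliminary results

**Vectors and sequences.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A ***contraction*** is a real matrix, not necessarily square, of spectral norm at most one. Inputs are sequences $\mathbf z=(\dots,z_{-1},z_0)\in I^{\mathbb Z_-}$. For a finite word $w$, the sequence $\mathbf zw$ is $\mathbf z$ followed by $w$, reindexed to end at time zero. The fading memory property of a functional on $I^{\mathbb Z_-}$ amounts to continuity in the product topology. The letters $c$ and $C$ denote positive constants that may depend on the target system or language, but not on the accuracy, the window length, or the approximating reservoir.

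**The least gain.** A SAS is ***contractive*** if $M_p<1$. It then has a unique bounded state sequence for each input, and its functional is $H^{p,q}_{\mathbf W}(\mathbf z)=\mathbf W^\top\mathbf x_0(\mathbf z)$. We put $M_{\mathbf x}:=\sup_{\mathbf z\in I^{\mathbb Z_-}}\|\mathbf x_0(\mathbf z)\|$, so that $G=\|\mathbf W\|M_{\mathbf x}$.

**Definition 2.1.** Let $D\subset I$, $H:D^{\mathbb Z_-}\to\mathbb R$, and $\delta>0$. The ***least gain*** $\Gamma(H,\delta)$ is the infimum of $G$ over the contractive SAS, of all dimensions and degrees, that satisfy $|H-H^{p,q}_{\mathbf W}|\le\delta$ on $D^{\mathbb Z_-}$.

Rescaling $q$ and $\mathbf W$ places any contractive SAS in some $\mathcal S_\epsilon$ without changing its functional or its gain. In $\mathcal S_\epsilon$ one has $M_{\mathbf x}<1/\epsilon$, so our lower bounds give $\|\mathbf W\|\ge\epsilon\,\Gamma(H,\delta)$ in each of these families. In our upper bounds, $\epsilon$ may depend on the target and the accuracy.

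**A norm on finite windows.** Let $\Sigma\subset I$ be finite. For $f:\Sigma^T\to\mathbb R$, let $\|f\|_h$ be the infimum of $\|\mathbf u\|\|\mathbf v\|$ over all representations

$$f(a_1\cdots a_T)=\mathbf u^\top P_1(a_1)\cdots P_T(a_T)\mathbf v \tag{2.1}$$

in which every $P_t(a)$ is a contraction. This is a real version of the Haagerup tensor norm [Pa02].

**Lemma 2.2.**

**(i)** The norm $\|\cdot\|_h$ is subadditive and submultiplicative for pointwise operations. It does not increase when letters at the ends of the window are fixed. The constant $1$ and the indicator of a word have norm at most one.

**(ii)** If $\sup_{\mathbf z\in\Sigma^{\mathbb Z_-}}|H(\mathbf z)-f(z_{-T+1}\cdots z_0)|<\delta$, then $\Gamma(H,\delta)\le\sqrt T\,\|f\|_h$.

**(iii)** For a contractive SAS with gain $G$ and a fixed $\mathbf z$, the function $w\mapsto H^{p,q}_{\mathbf W}(\mathbf zw)$ on $\Sigma^T$ has norm at most $(2T+1)G$.

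The next estimate is elementary. Products of this form are familiar in quantum query complexity, through the Forrelation problem [AA15] and completely bounded forms [ABP19].

**Lemma 2.3.** Let $Z_1,\dots,Z_j$ be independent with a common law $\nu$ on a finite set. Let $B$ be a complex kernel, and let $\|B\|$ be the norm of the operator $(Bf)(x)=\sum_yB(x,y)f(y)\nu(y)$ on $L^2(\nu)$. For any contraction-valued maps $P_1,\dots,P_j$,

$$\Big\|\mathrm E\Big[\prod_{k=1}^{j-1}B(Z_k,Z_{k+1})\;P_1(Z_1)\cdots P_j(Z_j)\Big]\Big\|_2\le\|B\|^{j-1}.$$

## 3 Gain bounds in the deterministic setup

### 3.1 Stable state-affine targets

We begin with targets that are themselves state-affine:

$$\boldsymbol\xi_t=A(z_t)\boldsymbol\xi_{t-1}+\mathbf b(z_t)\in\mathbb R^n,\qquad H(\mathbf z)=\mathbf V^\top\boldsymbol\xi_0(\mathbf z), \tag{3.1}$$

with polynomials $A$ and $\mathbf b$. For $0<\rho<1$, the system is ***$\rho$-stable*** if all $A(z)$, $z\in I$, have operator norm at most $\rho$ for some common norm on $\mathbb R^n$. In that case $H$ has the fading memory property.

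The system is ***minimal*** if the differences $\boldsymbol\xi_0(\mathbf z)-\boldsymbol\xi_0(\mathbf z')$ span $\mathbb R^n$ and the covectors $\mathbf V^\top A(a_k)\cdots A(a_1)$, with $k\ge0$ and $a_i\in I$, span its dual. These are the usual reachability and observability conditions [So79]. The ***Euclidean contraction rate*** is

$$\kappa:=\inf_{S\ \text{invertible}}\ \max_{z\in I}\|SA(z)S^{-1}\|_2 .$$

If $\kappa<1$, a change of basis makes (3.1) contractive, and $\Gamma(H,\delta)$ is bounded in $\delta$.

**Theorem 3.1.** Let $H$ be the functional of a $\rho$-stable system (3.1). The following hold for all sufficiently small $\delta$.

**(i)** If $\lambda>1$ and $\max_z\|SA(z)S^{-1}\|_2\le\lambda$ for some $S$, then $\Gamma(H,\delta)\le C\delta^{-\log\lambda/\log(1/\rho)}$, where $C$ may also depend on $S$ and $\lambda$.

**(ii)** If the system is minimal and $\kappa>1$, then $n\ge2$ and $\Gamma(H,\delta)\ge c\,\delta^{-\log\kappa/\log n}$.

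In particular, for a minimal $\rho$-stable target, the least gain grows more slowly than every positive power of $1/\delta$ if and only if $\kappa\le1$.

The worst case can be determined up to a constant factor.

**Theorem 3.2 (The sharp exponent).** Let $n\ge2$, $n^{-1/2}<\rho<1$, and

$$\alpha:=\frac{\log(\sqrt n\,\rho)}{\log(1/\rho)}.$$

Every $\rho$-stable target with $n$ neurons satisfies $\Gamma(H,\delta)\le C\delta^{-\alpha}$ for small $\delta$. There is such a target for which

$$\Gamma(H,\delta)\ge\frac{1}{2n}(2\delta)^{-\alpha},\qquad 0<\delta\le\rho/2. \tag{3.2}$$

For $n=2$ one can take the bilinear system

$$A(z)=\frac\rho2\begin{pmatrix}1+z&1-z\\1+z&z-1\end{pmatrix},\qquad \mathbf b(z)=\begin{pmatrix}z\\z\end{pmatrix},\qquad \mathbf V=\begin{pmatrix}1\\0\end{pmatrix}. \tag{3.3}$$

**Remark 3.3.** On inputs $\pm1$, products of the matrices (3.3) record the parity of the number of adjacent pairs $(-1,-1)$, as in the Rudin–Shapiro sequence. The exponent $\alpha$ tends to infinity as $\rho\to1$. Hence no single power of $1/\delta$ bounds the gain even for stable targets with two neurons.

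### 3.2 Finite-state targets

Let $\Sigma\subset I$ be finite and let $L\subset\Sigma^*$ be a regular language. The functional $H_{L,t}(\mathbf z):=\mathbf 1_L(z_{-t+1}\cdots z_0)$ on $\Sigma^{\mathbb Z_-}$ has finite memory. We study

$$\Gamma_L(T):=\max_{1\le t\le T}\Gamma(H_{L,t},1/3).$$

The maximum is needed because a language can be trivial at some lengths.

Let $\varphi:\Sigma^*\to\mathcal M$ be the morphism onto the finite ***syntactic monoid*** of $L$. Thus $\varphi(w)=\varphi(w')$ exactly when $\mathbf 1_L(uwv)=\mathbf 1_L(uw'v)$ for all words $u,v$. For $m\in\mathcal M$ we abbreviate $m\varphi(w)$ to $mw$. For an idempotent $e\in\mathcal M$, put

$$R_e:=\{r\in\mathcal M\mid r\mathcal M=e\mathcal M\},\qquad U_e:=R_e\cap\mathcal Me .$$

We regard $R_e$ as a directed graph, with an edge labeled $a\in\Sigma$ from $r$ to $ra$ whenever both lie in $R_e$. This graph is strongly connected, and a path that leaves $R_e$ never returns. The set $U_e$ is the group of units of the finite monoid $e\mathcal Me$. It acts on the graph by left multiplication and preserves labels.

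Let $\sim$ be the smallest equivalence relation on $R_e$ such that

$$r\sim r'\iff ra\sim r'a,\qquad\text{whenever } r,r',ra,r'a\in R_e . \tag{3.4}$$

It is invariant under $U_e$, and each letter acts on $R_e/{\sim}$ as a partial injection. This construction goes back to Rhodes and Tilson [RT72], and it is the folding of the graph in the sense of Stallings [St83].

**Definition 3.4.** The language $L$ is ***twisted*** if $h\sim e$ for some idempotent $e$ and some $h\in U_e\setminus\{e\}$. It is ***leaky*** if there are an idempotent $e$, vertices $r\sim r'$ in $R_e$, and a letter $a$ with $ra\in R_e$ and $r'a\notin R_e$.

Both conditions can be decided from a finite automaton for $L$.

**Theorem 3.5 (Classification of finite-state targets).** Let $L$ be a regular language. For all sufficiently large $T$:

**(i)** If $L$ is neither twisted nor leaky, then $\Gamma_L(T)\le CT^{|\mathcal M|}$.

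**(ii)** If $L$ is leaky and not twisted, then $\exp(c\sqrt T)\le\Gamma_L(T)\le\exp(\sqrt T(\log T)^C)$.

**(iii)** If $L$ is twisted, then $\exp(cT)\le\Gamma_L(T)\le\exp(CT)$.

**Remark 3.6.** All three cases occur with two letters $\mathsf a,\mathsf b$. We identify words with their images in $\mathcal M$.

- If $\mathcal M$ is a group, then $\sim$ is equality and (i) applies. This covers the parity of the number of letters $\mathsf b$.
- Let $L$ consist of the words without a factor $\mathsf{bb}$. All the groups $U_e$ are trivial. For $e=\mathsf a$, the equality $\mathsf{aba}=\mathsf{aa}$ gives $\mathsf{ab}\sim\mathsf a$. The letter $\mathsf b$ leaves $R_e$ from the first vertex and not from the second, so (ii) applies.
- Let $L$ consist of the words with an even number of occurrences of $\mathsf{bb}$. Again $\mathsf{ab}\sim\mathsf a$. Reading $\mathsf{ba}$ gives $\mathsf{abba}\sim\mathsf a$, so (iii) applies.

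**Remark 3.7.** Regular languages have been classified by communication complexity [TT05] and by quantum query complexity [AGS19]. The upper bound in (ii) uses the algorithm of [AGS19]. The dividing lines here are different. Parity has linear query complexity and non-commutative groups have linear communication complexity, but both belong to our cheapest class, because the reservoir can be adapted to the language. The lower bounds of those papers therefore do not transfer.

### 3.3 Universality with bounded gain in another norm

The following elementary construction shows that the lower bounds are caused neither by the state-affine form nor by contraction as such. It is a finite-dimensional relative of the Banach space realizations in [DOPR26].

**Proposition 3.8.** Let $H:I^{\mathbb Z_-}\to\mathbb R$ have the fading memory property and let $\delta>0$. There is a SAS that approximates $H$ uniformly within $\delta$ and satisfies

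$$\max_{z\in I}\|p(z)\|_{\ell^1\to\ell^1}<1,\qquad \|\mathbf W\|_{\ell^\infty}\,\sup_{\mathbf z}\|\mathbf x_0(\mathbf z)\|_{\ell^1}\le\sup_{\mathbf z}|H(\mathbf z)|.$$

## 4 Gain bounds in the stochastic setup

The stochastic criterion of [GO18] is the essential supremum of the error, maximized over almost surely uniformly bounded inputs. Deterministic sequences are among those inputs, so the previous lower bounds apply to it. The bound (3.2) also holds under a much weaker criterion.

**Theorem 4.1.** Let $n,\rho,\alpha$ be as in Theorem 3.2. There are a $\rho$-stable target $H$ with $n$ neurons and a finite set $\Sigma\subset I$ with the properties below. For $n=2$ they are (3.3) and $\Sigma=\{-1,1\}$. Let $\mathbf Z$ have independent entries, uniform on $\Sigma$, and let $Y=H^{p,q}_{\mathbf W}(\mathbf Z)$ be the output of a contractive SAS with gain $G$.

**(i)** If $\mathrm E|H(\mathbf Z)-Y|\le\delta$, where $0<\delta\le\rho/2$, then $G\ge(2\delta)^{-\alpha}/(2n)$.

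**(ii)** If $n=2$, $\rho\ge3/4$, and $\|H(\mathbf Z)-Y\|_{L^2}\le\frac12\|H(\mathbf Z)\|_{L^2}$, then

$$G\ge\tfrac1{12}\,2^{1/(8(1-\rho))}\,\|H(\mathbf Z)\|_{L^2}.$$

**Remark 4.2.** By part (ii), even a fixed relative accuracy costs a gain that is exponential in the memory time $1/(1-\rho)$. The output is centered with variance $1/(1-\rho^2)$. The figure in the introduction is part (i) with $n=2$ and $\rho=0.99$, where $\alpha>33$.

## 5 Conclusion

The universality theorem for state-affine systems cannot be supplemented by a moderate bound on the readout as long as stability is enforced through the spectral norm. For stable state-affine targets we have identified the threshold and the exact worst-case exponent. For finite-state targets only three regimes occur, and the syntactic monoid separates them. Contraction in the $\ell^1$ norm gives universality with bounded gain.

The results concern a single state-affine layer with a linear readout. Two gaps remain: the exponent of an individual target in Theorem 3.1 is only bracketed, and the exponents in Theorem 3.5 (ii) differ by a power of $\log T$.

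## 6 Appendices

### 6.1 Proof of Lemma 2.2

**(i)** For sums, normalize each representation so that $\|\mathbf u\|=\|\mathbf v\|$ and take direct sums. For products, take tensor products. Fixed letters are absorbed in $\mathbf u$ or $\mathbf v$. The last claim uses $1\times1$ matrices.

**(ii)** Take a representation (2.1). Extend each $P_t$ to a continuous contraction-valued map on $I$ by piecewise linear interpolation. Replace it by a Bernstein polynomial of high degree multiplied by a number slightly smaller than one. The resulting polynomials $\tilde P_t$ have norm smaller than one on $I$ and are arbitrarily close to $P_t$ on $\Sigma$. Consider the SAS with $T$ blocks

$$\mathbf x^{(1)}_t=\tilde P_1(z_t)^\top\mathbf u,\qquad \mathbf x^{(k)}_t=\tilde P_k(z_t)^\top\mathbf x^{(k-1)}_{t-1},\qquad y_t=\mathbf v^\top\mathbf x^{(T)}_t .$$

Its state matrix has a single nonzero block subdiagonal, so it is contractive. Moreover $M_{\mathbf x}\le\sqrt T\|\mathbf u\|$, and its output is arbitrarily close to $f$.

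**(iii)** We may assume $M_{\mathbf x}>0$. From $q(a)=\mathbf x_0(\mathbf za)-p(a)\mathbf x_0(\mathbf z)$ we get $\|q(a)\|\le2M_{\mathbf x}$. Now

$$H^{p,q}_{\mathbf W}(\mathbf za_1\cdots a_T)=\mathbf W^\top p(a_T)\cdots p(a_1)\mathbf x_0(\mathbf z)+\sum_{t=1}^T\mathbf W^\top p(a_T)\cdots p(a_{t+1})q(a_t).$$

After transposition, the first term has the form (2.1) with norm at most $G$. For the $t$-th summand take $P_s=1$ for $s<t$ and $P_t(a)=q(a)^\top/(2M_{\mathbf x})$. Its norm is at most $2G$. ∎

### 6.2 Proof of Lemma 2.3

For a unit vector $\mathbf v$, define $\mathbf v_j(x)=P_j(x)\mathbf v$ and $\mathbf v_k(x)=P_k(x)(B\mathbf v_{k+1})(x)$, where $B$ acts on each coordinate. Summing squares over coordinates gives $\|\mathbf v_k\|_{L^2(\nu)}\le\|B\|\,\|\mathbf v_{k+1}\|_{L^2(\nu)}$. The matrix in the statement sends $\mathbf v$ to $\mathrm E[\mathbf v_1(Z_1)]$, whose norm is at most $\|\mathbf v_1\|_{L^2(\nu)}\le\|B\|^{j-1}$. ∎

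### 6.3 Proof of Theorem 3.1

**(i)** Change basis so that $\|A(z)\|_2\le\lambda$. The vectors $\boldsymbol\xi^{(j)}:=A(z_0)\cdots A(z_{-j+1})\mathbf b(z_{-j})$ satisfy $\|\boldsymbol\xi^{(j)}\|\le C\rho^j$, and their sum is $\boldsymbol\xi_0$. Given $T\ge1$, put $\mu=\lambda(1+1/T)$ and consider

$$\mathbf x^{(0)}_t=\mathbf b(z_t),\qquad \mathbf x^{(j)}_t=\mu^{-1}A(z_t)\mathbf x^{(j-1)}_{t-1}\quad(0<j<T),\qquad y_t=\sum_{j<T}\mu^j\mathbf V^\top\mathbf x^{(j)}_t .$$

This SAS has $M_p\le\lambda/\mu<1$ and $\mathbf x_0^{(j)}=\mu^{-j}\boldsymbol\xi^{(j)}$. Hence $M_{\mathbf x}\le C$, $\|\mathbf W\|\le C\lambda^T$, and the error is at most $C\rho^T$. Choose the least $T$ for which this last bound is at most $\delta$.

**(ii)** For $n=1$ we have $\kappa\le\rho$, so $n\ge2$.

*Step 1: a certificate for $\kappa$.* We claim that there is no symmetric $Q$ such that $\kappa^2Q-A(z)^\top QA(z)$ is positive definite for all $z\in I$. Suppose there were one. The powers of $F=A(0)/\kappa$ tend to zero, so

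$$Q=\sum_{k\ge0}(F^\top)^k(Q-F^\top QF)F^k$$

would be positive definite. By compactness of $I$, the matrix $S=Q^{1/2}$ would give $\max_z\|SA(z)S^{-1}\|_2<\kappa$, which is impossible.

By strict separation, zero therefore belongs to the convex hull of the compact set

$$\{\kappa^2\mathbf v\mathbf v^\top-A(z)\mathbf v\mathbf v^\top A(z)^\top\mid\|\mathbf v\|=1,\ z\in I\}.$$

Carathéodory's theorem gives $m\le n(n+1)/2+1\le n^2$ points $\zeta_k\in I$ and nonzero vectors $\mathbf v_k$ with

$$\kappa^2\sum_k\mathbf v_k\mathbf v_k^\top=\sum_kA(\zeta_k)\mathbf v_k\mathbf v_k^\top A(\zeta_k)^\top .$$

Two $n\times m$ matrices $X,X'$ with $XX^\top=X'X'^\top$ differ by an orthogonal right factor. There is hence an orthogonal $m\times m$ matrix $O$ such that

$$\kappa\mathbf v_l=\sum_kO_{lk}A(\zeta_k)\mathbf v_k,\qquad l=1,\dots,m. \tag{6.1}$$

*Step 2: a test functional.* By minimality, there are finitely many inputs $\mathbf z^i$ and numbers $c_{ki}$ with $\mathbf v_k=\sum_ic_{ki}\boldsymbol\xi_0(\mathbf z^i)$ and $\sum_ic_{ki}=0$. There is also a word $o=a_1\cdots a_s$ with $\beta:=\mathbf V^\top A(a_s)\cdots A(a_1)\mathbf v_1\ne0$. For a functional $\Phi$ define

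$$\Lambda_T(\Phi):=\sum_{k_1,\dots,k_T}\sum_iO_{1k_T}O_{k_Tk_{T-1}}\cdots O_{k_2k_1}\,c_{k_1i}\,\Phi(\mathbf z^i\zeta_{k_1}\cdots\zeta_{k_T}o).$$

Each row of $O$ has $\ell^1$ norm at most $\sqrt m\le n$, so $|\Lambda_T(\Phi)|\le Cn^T\sup|\Phi|$.

When $\Phi$ comes from a state-affine system, the non-homogeneous terms produced after $\mathbf z^i$ do not depend on $i$, and they cancel. By (6.1), $\Lambda_T(H)=\beta\kappa^T$. For a contractive SAS we obtain

$$\Lambda_T(H^{p,q}_{\mathbf W})=\mathbf W^\top p(a_s)\cdots p(a_1)\mathbf w_1^{(T)},$$

where

$$\mathbf w_k^{(0)}=\sum_ic_{ki}\mathbf x_0(\mathbf z^i),\qquad \mathbf w_l^{(t+1)}=\sum_kO_{lk}\,p(\zeta_k)\mathbf w_k^{(t)} .$$

Since $O$ is orthogonal, $\sum_l\|\mathbf w_l^{(t)}\|^2$ does not increase with $t$. Therefore $|\Lambda_T(H^{p,q}_{\mathbf W})|\le CG$.

If the error is at most $\delta$, it follows that $|\beta|\kappa^T\le CG+Cn^T\delta$. The choice $T=\lfloor\log(1/\delta)/\log n\rfloor$ proves the claim for small $\delta$. ∎

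### 6.4 Proof of Theorems 3.2 and 4.1

John's theorem states that for each norm $|\cdot|$ on $\mathbb R^n$ there are linear coordinates in which $\|\mathbf v\|\le|\mathbf v|\le\sqrt n\|\mathbf v\|$. The upper bound in Theorem 3.2 is thus Theorem 3.1 (i) with $\lambda=\sqrt n\rho$. The lower bound follows from Theorem 4.1 (i), which we now prove.

*Step 1: the target.* We choose a finite set $\Sigma\subset I$ and maps $\mathbf u:\Sigma\to\{\pm1\}^n$, $i:\Sigma\to\{1,\dots,n\}$, and $s:\Sigma\to\{\pm1\}$. We require that, under the uniform law $\nu$ on $\Sigma$, the index $i$ is uniform, $\mathrm E[\mathbf u\mathbf u^\top]$ is the identity, and $\mathrm E[s]=0$. We also need polynomials $h_\zeta$, $\zeta\in\Sigma$, that are non-negative on $I$, sum to one, and satisfy $h_\zeta(\zeta)=1$.

For $n=2$, take $\Sigma=\{\pm1\}$, $\mathbf u(\zeta)=(1,\zeta)^\top$, $i(1)=1$, $i(-1)=2$, $s(\zeta)=\zeta$, and $h_\zeta(z)=(1+\zeta z)/2$. For $n>2$, let $\Sigma$ consist of the zeros of the Chebyshev polynomial of degree $n2^{n+1}$, and let $(\mathbf u,i,s)$ enumerate all possible triples. The fundamental polynomials of Hermite–Fejér interpolation at these zeros have the required properties [Ch66, Chapter 3].

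With the standard basis $\mathbf e_k$ and the all-ones vector $\mathbf 1$, put

$$A(z)=\rho\sum_\zeta h_\zeta(z)\,\mathbf u(\zeta)\mathbf e_{i(\zeta)}^\top,\qquad \mathbf b(z)=\sum_\zeta h_\zeta(z)s(\zeta)\mathbf 1,\qquad \mathbf V=\mathbf e_1 .$$

This system is $\rho$-stable for the $\ell^\infty$ norm, and for $n=2$ it is (3.3).

Define the sign kernel $B(\zeta,\zeta')=\mathbf e_{i(\zeta)}^\top\mathbf u(\zeta')$. The coordinates of $\mathbf u$ are orthonormal, so

$$\|Bf\|_{L^2(\nu)}^2=\frac1n\sum_{k=1}^n|\mathrm E[u_kf]|^2\le\frac1n\|f\|^2_{L^2(\nu)} .$$

Thus $\|B\|\le n^{-1/2}$. Expanding the state gives $H(\mathbf Z)=\sum_{j\ge0}\rho^jf_j$, where $f_0=s(Z_0)$ and, for $j\ge1$,

$$f_j=g_j\,s(Z_{-j}),\qquad g_j=u_1(Z_0)\prod_{k=1}^{j-1}B(Z_{-k+1},Z_{-k}).$$

The $f_j$ take the values $\pm1$. They are centered and orthonormal, because $s(Z_{-j})$ is centered and independent of the more recent inputs.

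*Step 2: correlations with a contractive SAS.* For $j\ge1$, the state $\mathbf x_0$ equals $p(Z_0)\cdots p(Z_{-j+1})\mathbf x_{-j}$ plus a function of $Z_0,\dots,Z_{-j+1}$. The latter is orthogonal to $f_j$. By independence,

$$\mathrm E[f_jY]=\mathbf W^\top\,\mathrm E[g_j\,p(Z_0)\cdots p(Z_{-j+1})]\;\mathrm E[s(Z_{-j})\mathbf x_{-j}].$$

Lemma 2.3, with the sign $u_1(Z_0)$ absorbed in the first contraction, yields

$$|\mathrm E[f_jY]|\le G\,n^{-(j-1)/2}. \tag{6.2}$$

*Step 3: conclusion.* Under the hypothesis of (i), we get $\rho^j-\delta\le Gn^{-(j-1)/2}$. Put $\theta=\log(1/(2\delta))/\log(1/\rho)\ge1$ and $j=\lfloor\theta\rfloor$. Then $\rho^j\ge2\delta$, so

$$G\ge\delta\,n^{\theta/2-1}=\frac{1}{2n}(2\delta)^{-\alpha}.$$

For (ii), let $J=\lfloor1/(4(1-\rho))\rfloor\ge1$, so that $\rho^J\ge3/4$. Bessel's inequality for $(f_j)_{j\ge J}$ and (6.2) give

$$\|H(\mathbf Z)-Y\|_{L^2}\ge\rho^J\|H(\mathbf Z)\|_{L^2}-2^{1-J/2}G .$$

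Hence $G\ge\frac18\,2^{J/2}\|H(\mathbf Z)\|_{L^2}$. The claim follows since $8\sqrt2<12$. ∎

### 6.5 Proof of the upper bounds in Theorem 3.5

By Lemma 2.2 (ii), it suffices to approximate $\mathbf 1_L$ on $\Sigma^T$ within $1/4$ by a function of suitable norm. Summing indicators of words gives $\|\mathbf 1_L\|_h\le|\Sigma|^T$, which settles (iii). Below, $\omega\ge1$ is an integer such that $m^\omega$ is idempotent for all $m\in\mathcal M$.

**Case (i).** Let $\tau$ be an irreducible real representation of $\mathcal M$, acting on the right on a space $E$. We show that $E$ has a Euclidean norm in which all letters act as contractions. The first step is standard in the representation theory of finite monoids [Ste16].

Choose an idempotent $e$ with $\tau(e)\ne0$ and $|e\mathcal M|$ minimal. The set $J=e\mathcal M\setminus R_e$ is closed under right multiplication, and $\tau$ vanishes on its idempotents. In a product of $|J|+1$ elements of $J$, two initial subproducts coincide. One of them therefore satisfies $x=xy=xy^\omega$ with $y\in J$, so $\tau$ vanishes on the whole product. The span of $E\tau(J)$ is invariant, and by this nilpotency it is not $E$. Hence $\tau$ vanishes on $J$.

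Let $r\sim r'$ in $R_e$. As $L$ is not leaky, any word either leaves $R_e$ from both vertices or leads them to equivalent vertices. So, for each $m\in\mathcal M$, the elements $rme$ and $r'me$ either both lie in $J$ or are equivalent elements of $U_e$. In the second case they are equal, because $\sim$ is invariant under $U_e$ and $L$ is not twisted. Therefore

$$(\tau(r)-\tau(r'))\,\tau(m)\,\tau(e)=0\qquad\text{for all }m\in\mathcal M .$$

The vectors annihilated by all $\tau(m)\tau(e)$ form a proper invariant subspace, which must be zero. Thus $\tau(r)=\tau(r')$.

Take the Euclidean space with orthonormal basis $R_e/{\sim}$. Let a letter $a$ send $[r]$ to $[ra]$ if $ra\in R_e$, and to zero otherwise. This is well defined since $L$ is not leaky, and it is a contraction by (3.4). Choose $\mathbf v\ne0$ with $\mathbf v\tau(e)=\mathbf v$. The linear map $[r]\mapsto\mathbf v\tau(r)$ intertwines the two actions and is nonzero, so it is onto $E$. The quotient norm on $E$ has the required property.

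Now $\mathbf 1_L$ is a matrix coefficient of the right regular representation of $\mathcal M$. In a suitable basis adapted to a composition series, the letters act by block triangular matrices with at most $|\mathcal M|$ diagonal blocks, all of which are contractions. Rescale the blocks by successive powers of $T$ so that the off-diagonal part has norm at most $C/T$. The product of the norms of the two end vectors grows by at most $T^{|\mathcal M|-1}$. Consequently

$$\|\mathbf 1_L\|_h\le CT^{|\mathcal M|-1}(1+C/T)^T,$$

which proves (i).

**Case (ii).** We use three published results.

1. A regular language is star-free if there is $k$ such that, for all words $x,y,z$, it contains $xy^kz$ exactly when it contains $xy^{k+1}z$ [Sc65].
2. Membership of a word of length $T$ in a fixed star-free language can be decided with error probability at most $1/4$ using $O(\sqrt T(\log T)^C)$ quantum queries [AGS19, Section 4].
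3. The acceptance probability of an algorithm that makes $Q$ quantum queries is a polynomial of degree at most $2Q$ in the input bits [BBC+01].

The reduction to a star-free language follows the idea of [RT72]. For each idempotent $e$, extend the partial injections of $R_e/{\sim}$ to permutations. Together these define a morphism $\psi$ from $\Sigma^*$ to a finite group $\Pi$ such that $[r]\psi(w)=[rw]$ whenever $r,rw\in R_e$.

Suppose that $\psi(w)=1$ and put $e=\varphi(w)^\omega$. Then $ew\in U_e$ and $ew\sim e$. Since $L$ is not twisted, $ew=e$. In other words,

$$\psi(w)=1\ \Longrightarrow\ \varphi(w)^{\omega+1}=\varphi(w)^\omega. \tag{6.3}$$

Call a word $(g_1,a_1)\cdots(g_T,a_T)$ over $\Pi\times\Sigma$ consistent if $g_{t+1}=g_t\psi(a_t)$ for all $t<T$. Let $\hat L$ be the regular language of consistent words with $a_1\cdots a_T\in L$. The consistency of $xy^kz$ does not depend on $k\ge2$. When it holds, the projection of $y$ to $\Sigma^*$ has trivial image under $\psi$. By (6.3) and the first result, $\hat L$ is star-free.

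Encode each letter of $\Pi\times\Sigma$ by $b$ bits, assigning some letter to every bit pattern. The other two results give a polynomial of degree $D=O(\sqrt T(\log T)^C)$ that takes values in $[0,1]$ on all bit strings and is within $1/4$ of $\mathbf 1_{\hat L}$. Its Walsh expansion has at most $(bT+1)^D$ terms, with coefficients bounded by one. Each Walsh function has the form $\prod_t\sigma_t(g_t,a_t)$ with signs $\sigma_t$.

Substitute $g_t=\psi(a_1\cdots a_{t-1})$. The Walsh function then has the form (2.1), where $P_t(a)$ is the signed permutation matrix with entry $\sigma_t(g,a)$ in position $(g,g\psi(a))$. Here $\mathbf u$ is the basis vector of the identity of $\Pi$, and $\mathbf v=\mathbf 1$. We obtain an approximation of $\mathbf 1_L$ of norm at most $\sqrt{|\Pi|}\,(bT+1)^D$, as required. ∎

### 6.6 Proof of the lower bounds in Theorem 3.5

We first pass from the language to its monoid.

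**Lemma 6.1.** Given $\theta:\mathcal M\to\mathbb R$ and $\eta>0$, there is an integer $C$ such that for each $T\ge1$ some $g:\Sigma^T\to\mathbb R$ satisfies

$$|g-\theta\circ\varphi|\le\eta,\qquad \|g\|_h\le\big(CT(1+\Gamma_L(T+C))\big)^C .$$

*Proof.* There are finitely many pairs of words $(u_i,v_i)$ such that the bits $\mathbf 1_L(u_iwv_i)$ determine $\varphi(w)$. By Lemma 2.2 (iii) and (i), the $i$-th bit is approximated within $1/3$ on $\Sigma^T$ by a function $f_i$ of norm at most $CT(1+\Gamma_L(T+C))$. The closed cubes of radius $1/3$ around distinct bit vectors are disjoint. By the Weierstrass theorem, a fixed polynomial $\Phi$ is within $\eta$ of $\theta(m)$ on the cube that corresponds to $m$, for every $m$. Take $g=\Phi(f_1,f_2,\dots)$ and apply Lemma 2.2 (i). ▼

Since $\Gamma_L$ is non-decreasing, it suffices to bound the norms of such functions $g$ from below along an arithmetic progression of lengths $T$.

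The graphs $R_e$ used below have at least two vertices. Let $d$ be the period of such a graph, that is, the greatest common divisor of the lengths of its closed paths. There is a phase map $\gamma:R_e\to\mathbb Z/d\mathbb Z$ that vanishes at $e$ and increases by one along each edge. There is also $t_0\ge1$ such that any $r$ is joined to any $r'$ by paths of all lengths $t\ge t_0$ with $t\equiv\gamma(r')-\gamma(r)$. Equality of phases satisfies (3.4), so equivalent vertices have the same phase.

**Leaky languages.**

*Step 1: a disjointness pattern.* Let $e$ be an idempotent that witnesses leakiness. Write $r\approx r'$ if the same words can be read from $r$ and from $r'$ without leaving $R_e$. This relation satisfies the forward implication in (3.4). If it also satisfied the converse, it would contain $\sim$, contrary to the choice of $e$. So there are $r\not\approx r'$ and a letter $a$ with $ra,r'a\in R_e$ and $ra\approx r'a$.

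After exchanging $r$ and $r'$ if necessary, some word can be read from $r$ and not from $r'$. Extend it to a word $v_1$ with $rv_1=e$. Then $r'v_1\notin R_e$.

Next choose a word $v_0$ that begins with $a$, ends with a word whose image is $e$, and satisfies $rv_0=e$. Since $ra\approx r'a$, the element $h=r'v_0$ lies in $R_e\cap\mathcal Me=U_e$. Finally, choose words with $eu_0=r$ and $eu_1=h^{-1}r'$. Then

$$eu_0v_0=eu_0v_1=eu_1v_0=e,\qquad eu_1v_1\notin R_e. \tag{6.4}$$

The three closed paths show that $|u_0|\equiv|u_1|$ and $|v_0|\equiv|v_1|$ modulo $d$. Adding closed paths at $e$ before the $u_x$ and after the $v_y$ preserves (6.4), so we may assume that $|u_0|=|u_1|$ and $|v_0|=|v_1|$.

For $x,y\in\{0,1\}^j$, the word $w=u_{x_1}v_{y_1}\cdots u_{x_j}v_{y_j}$ satisfies $ew=e$ exactly when there is no $i$ with $x_i=y_i=1$. Let $g$ approximate the indicator of $\{w\mid ew=e\}$ within $1/10$, as in Lemma 6.1. We write $g(x,y)$ for its value on the word above.

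*Step 2: an analytic family of input laws.* Let $\nu(0)=2/3$ and $\nu(1)=1/3$. Put $\chi(0)=-1/\sqrt2$ and $\chi(1)=\sqrt2$, so that $1$ and $\chi$ are orthonormal in $L^2(\nu)$. The kernel $B_\zeta(x,y)=1+\zeta\chi(x)\chi(y)$ has norm one for all complex $\zeta$ with $|\zeta|\le1$. Define the real polynomial

$$F(\zeta)=\sum_{x,y}g(x,y)\prod_{i=1}^j\nu(x_i)\nu(y_i)B_\zeta(x_i,y_i).$$

Insert a representation (2.1) of $g$ and apply Lemma 2.3 to each pair $(x_i,y_i)$. This gives $|F|\le\|g\|_h$ on the closed unit disc. By Cauchy's estimates, all coefficients of $F$ are bounded by $\|g\|_h$.

For $\zeta\in[-1/2,1/2]$, the weights $\nu(x)\nu(y)B_\zeta(x,y)$ form a probability law on $\{0,1\}^2$ with mass $s=(1+2\zeta)/9$ at $(1,1)$. Hence $|F(\zeta)-(1-s)^j|\le1/10$ there. The truncation $F_k$ of $F$ at degree $k=\lceil\log_2(10\|g\|_h)\rceil$ therefore satisfies

$$|F_k(\zeta)-(1-s)^j|\le1/5,\qquad \zeta\in[-1/2,1/2].$$

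We conclude as in the lower bound for the approximate degree of OR [NS94]. Let $j\ge5$. Then $F_k\ge4/5$ at $s=0$ and $F_k\le3/5$ at $s=1/j$, so $\max|F_k'|\ge2j/45$. Markov's inequality on an interval of length one gives $\max|F_k'|\le2k^2\max|F_k|\le12k^2/5$. Thus $k^2\ge j/54$, and

$$\|g\|_h\ge\tfrac1{20}\,2^{\sqrt{j/54}} .$$

By Lemma 6.1, this proves the lower bound in (ii).

**Twisted languages.**

Let $e$ be an idempotent for which $K:=\{h\in U_e\mid h\sim e\}$ is nontrivial. If $h\in K$ and $r=ew\in R_e$, then (3.4) gives $hr=hw\sim ew=r$. So $K$ is the kernel of the action of $U_e$ on $R_e/{\sim}$, and it is a normal subgroup.

Let $\pi$ be the restriction of the real regular representation of $U_e$ to the orthogonal complement of the $K$-fixed vectors. It is orthogonal, has some dimension $D\ge1$, and has no nonzero $K$-fixed vector.

Let $\sim_0$ be equality. Let $\sim_{k+1}$ be the equivalence relation generated by $\sim_k$ and by the pairs obtained from $\sim_k$ through one application of (3.4), in either direction. Then $\sim$ equals $\sim_{k_0}$ for some $k_0$. Fix a multiple $t_1\ge t_0+k_0$ of $d$, and put

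$$\ell=2t_1,\qquad \Omega=\{w\in\Sigma^\ell\mid ew\in U_e\}.$$

For contractions $P_t(a)$ and a word $u=a_1\cdots a_t$, write $P(u)=P_1(a_1)\cdots P_t(a_t)$.

**Lemma 6.2.** There is $\sigma\in(0,1)$ such that, for all contractions $P_t(a)$ of any compatible sizes,

$$\Big\|\frac1{|\Omega|}\sum_{w\in\Omega}\pi(ew)\otimes P(w)\Big\|_2\le\sigma .$$

*Proof.* Let the matrices act on row vectors. To compute the image of a given vector, we only need the subspaces spanned at each step by the images of its $D$ components. These have dimension at most $D|\Sigma|^\ell$. The supremum of the left side is thus a maximum over a compact set, and it suffices to exclude the value one.

Suppose that the norm is one. By strict convexity of the Euclidean ball, there are unit vectors $\mathbf y,\mathbf y'$ with

$$\mathbf y\,(\pi(ew)\otimes P(w))=\mathbf y'\qquad\text{for all }w\in\Omega. \tag{6.5}$$

Call a word admissible if it is a prefix of a word in $\Omega$. For admissible $u$, the vector $\mathbf y_u:=\mathbf y(\mathbb I\otimes P(u))$ has norm one by (6.5).

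The row vectors whose norm is preserved by a contraction $P$ form the linear subspace annihilated by $\mathbb I-PP^\top$, and $P$ is injective on that subspace. Hence, if $|u|=|u'|$ and both $uv$ and $u'v$ are admissible,

$$\mathbf y_u=\mathbf y_{u'}\iff\mathbf y_{uv}=\mathbf y_{u'v}. \tag{6.6}$$

Let $r\in R_e$, $|t-t_1|\le k_0$, and $t\equiv\gamma(r)$. There are words $u$ of length $t$ with $eu=r$, and there is a word $v$ of length $\ell-t$ with $rv=e$. For every such $u$, (6.5) gives $\mathbf y_{uv}=\mathbf y'$. By (6.6), the vector $\mathbf y(r,t):=\mathbf y_u$ does not depend on the choice of $u$.

We claim that

$$r\sim_kr',\quad t\equiv\gamma(r),\quad|t-t_1|\le k_0-k\quad\Longrightarrow\quad\mathbf y(r,t)=\mathbf y(r',t).$$

This is clear for $k=0$. For a pair obtained by a forward or backward application of (3.4), use the induction hypothesis at time $t-1$ or $t+1$, respectively, together with (6.6). The conclusion passes to the generated equivalence relation because equivalent vertices have the same phase. This proves the claim.

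In particular, $\mathbf y(h,t_1)=\mathbf y(e,t_1)$ for each $h\in K$. Choose words $u,v$ of length $t_1$ with $eu=h$ and $ev=e$. Then $\mathbf y_u=\mathbf y_v$, so $\mathbf y_{uv}=\mathbf y_{vv}=\mathbf y'$. Since $euv=h$, (6.5) now gives $\mathbf y'(\pi(h)\otimes\mathbb I)=\mathbf y'$. Thus $\mathbf y'$ is a nonzero $K$-fixed vector, which is a contradiction. ▼

Let $w=w_1\cdots w_j$ be a concatenation of independent words, uniform on $\Omega$. Since $ew_i=ew_ie$, we have $ew=(ew_1)\cdots(ew_j)$. Applying Lemma 6.2 to each block of a representation (2.1) shows that

$$\|\mathrm E[g(w)\pi(ew)]\|_2\le\sigma^j\|g\|_h\qquad\text{for every }g:\Sigma^{j\ell}\to\mathbb R .$$

For $1\le i,k\le D$, let $\theta_{ik}(m)=\pi(em)_{ik}$ if $em\in U_e$, and zero otherwise. Let $g_{ik}$ be given by Lemma 6.1 for $\theta_{ik}$ and $\eta=1/(2D)$. The entries of an orthogonal matrix are bounded by one and their squares sum to $D$. Therefore

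$$\frac D2\le\sum_{i,k}\mathrm E[g_{ik}(w)\,\pi(ew)_{ik}]\le D^2\sigma^j\max_{i,k}\|g_{ik}\|_h .$$

Some $g_{ik}$ thus has norm at least $\sigma^{-j}/(2D)$. By Lemma 6.1, this proves the lower bound in (iii). ∎

### 6.7 Proof of Proposition 3.8

Let $\beta_0,\dots,\beta_m$ be the Bernstein basis of degree $m$ on $I$. Since $H$ is uniformly continuous on the compact product space, there are $T$ and $m$ such that

$$F(\mathbf z)=\sum_{k\in\{0,\dots,m\}^T}W_k\prod_{t=0}^{T-1}\beta_{k_t}(z_{-t})$$

is within $\delta/2$ of $H$. Here $W_k$ is the value of $H$ at the corresponding grid point, with all earlier inputs set to zero.

Let $P(z)$ be the column-stochastic matrix that moves $(k_0,\dots,k_{T-1})$ to $(l,k_0,\dots,k_{T-2})$ with probability $\beta_l(z)$. For every probability vector $\mathbf x$,

$$\mathbf W^\top P(z_0)\cdots P(z_{-T+1})\mathbf x=F(\mathbf z).$$

Fix a probability vector $\mathbf x^*$ and $r\in(0,1)$, and put $p=rP$ and $q=(1-r)\mathbf x^*$. Then $\|p(z)\|_{\ell^1\to\ell^1}=r$, all states are probability vectors, and $\|\mathbf W\|_{\ell^\infty}\le\sup|H|$. The output differs from $F$ by at most $2(1-r^T)\sup|H|$, which is at most $\delta/2$ when $r$ is close to one. ∎
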